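# Global Convergence of Stochastic MAVE with Refreshed Neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Sufficient dimension reduction looks for the few linear combinations of the covariates that determine a regression function. The SMAVE algorithm of Pautrel and Portier (2026) estimates them by stochastic gradient ascent on the Stiefel manifold, with nearest-neighbor weights rebuilt from the current iterate. Its authors proved an $O(1/\sqrt T)$ stationarity rate without the rebuilds, the momentum or the gradient normalization, and left the full algorithm open. We analyze it with all three in place. In a Gaussian multi-index model, with a random start and any fixed mini-batch size, the last iterate has squared subspace error $O\big(1/(\sqrt k\,T)+\log n/n\big)$ after $O(\sqrt k)$ initial steps. Here $n$ is the sample size and $k$ the neighborhood size. The same sample is reused throughout, and the reduced dimension is arbitrary. On arbitrary data, we show that the full algorithm need not approach stationarity. For the simplified algorithm, we reduce the dependence on the ridge parameter from $\varepsilon^{-4}$ to the sharp order $\varepsilon^{-1}$.

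## 1. Introduction

In sufficient dimension reduction (SDR), the conditional mean of a response $Y$ given $X\in\mathbb R^p$ depends only on $B_*^\top X$, for an unknown $p\times d$ matrix $B_*$. Minimum Average Variance Estimation (MAVE; Xia et al., 2002) estimates the span of $B_*$ by fitting local linear models whose slopes share a $d$-dimensional subspace. Its refined versions form neighborhoods in the current estimate of that subspace, so that smoothing takes place in dimension $d$.

Pautrel and Portier (2026) turned this principle into a fast stochastic algorithm, SMAVE. It normalizes each mini-batch gradient, adds heavy-ball momentum, and periodically rebuilds a $k$-nearest-neighbor ($k$-NN) graph. Their main result, Theorem 4.4 of that paper, removes these three features. It bounds the average squared gradient of the resulting fixed objective by $O(n^2\varepsilon^{-4}/\sqrt{mT})$, where $m$ is the batch size. They pose the analysis of the full algorithm, and finite-sample guarantees with iterate-dependent neighborhoods, as open problems.

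The usual descent argument does not apply to the full algorithm. Each rebuild changes the objective discontinuously, using data on which the iterate already depends. Normalization also biases the gradient. We therefore measure progress toward $B_*$ directly.

**Contributions.**

1. **Convergence of the full algorithm.** In a Gaussian multi-index model, SMAVE recovers the span of $B_*$ from a random start (Theorem 4.3). Its last iterate attains the parametric rate up to a logarithm, for every $d$, without a pilot estimator, trimming or sample splitting.
2. **An obstruction on arbitrary data.** With rebuilds, the gradient can stay bounded away from zero forever, even with full batches (Proposition 4.2). The earlier stationarity theorem therefore has no extension to the full algorithm for all data sets.
3. **Sharp ridge dependence.** In the setting of the earlier theorem, with no additional assumption, we improve its rate to $O(n^2\varepsilon^{-1}/\sqrt{mT})$ for $T\ge m$ (Theorem 4.1). The power of $\varepsilon$ is optimal.

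**Organization.** Section 2 defines the algorithm and the model. Section 3 discusses earlier work, and Section 4 states the results. The appendices contain the proofs.

## 2. From Local Regression to the SMAVE Iteration

Norms are Euclidean or Frobenius unless marked otherwise. Let $\mathrm{St}=\{B\in\mathbb R^{p\times d}:B^\top B=I_d\}$, with $1\le d<p$. We write $\mathrm{qf}$ for the orthonormal factor in the QR decomposition with positive diagonal. Set $\psi(x)=x/\|x\|$ and $\psi(0)=0$.

### 2.1 Empirical Objective

Given data $(X_i,Y_i)_{i\le n}$ and $A\in\mathrm{St}$, let $N_j$ index the $k$ points $A^\top X_i$ nearest to $A^\top X_j$. The *anchor* $j$ belongs to $N_j$, and ties are broken arbitrarily. Let $G^{(j)}$ be the empirical covariance of $X$ over $N_j$, and $\mu^{(j)}$ that of $X$ with $Y$. With $G^{(j)}_\varepsilon=G^{(j)}+\varepsilon I_p$, define

$$
u_j=(B^\top G_\varepsilon^{(j)}B)^{-1}B^\top\mu^{(j)},\qquad r_j=\mu^{(j)}-G^{(j)}_\varepsilon Bu_j. \tag{1}
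$$

The objective and its Riemannian gradient, computed by Pautrel and Portier (2026), are

$$
F^A_\varepsilon(B)=\sum_j(\mu^{(j)})^\top Bu_j,\qquad \operatorname{grad}F_\varepsilon^A(B)=2\sum_jr_ju_j^\top .
$$

### 2.2 The Iteration

At step $t$, SMAVE draws a uniform $m$-element set $J_t\subset\{1,\dots,n\}$, independently of the data and the past. It evaluates (1) at $B_t$, with the neighborhoods of a frame $A_t$. Starting from $v_0=0$, it sets

$$
v_{t+1}=\beta v_t+\psi\Big(\sum_{j\in J_t}r_ju_j^\top\Big),\qquad B_{t+1}=\mathrm{qf}(B_t+\alpha_tv_{t+1}),\qquad \alpha_t=\frac{\alpha_0}{1+\gamma t}. \tag{2}
$$

The graph is rebuilt every $\tau$ steps. We use only that $A_t=B_{t'}$ for some $t'$ with $t-\tau\le t'\le t$.

### 2.3 Sampling Model

**Assumption 2.1 (Gaussian multi-index model).** The observations are independent copies of $(X,Y)$, where $X\sim N(0,I_p)$ and $Y=\varphi(B_*^\top X)+\xi$ with $B_*\in\mathrm{St}$. The noise $\xi\sim N(0,\sigma^2)$, $\sigma>0$, is independent of $X$.

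**Assumption 2.2 (Link).** The function $\varphi$ is $C^2$, with second derivatives of polynomial growth. For every $x\ne0$, the derivative $x^\top\nabla\varphi$ is nonzero almost everywhere.

The last condition holds for any real-analytic link that is not constant along some direction. All five links in the experiments of Pautrel and Portier satisfy Assumption 2.2.

We allow the algorithm to run on $(MX_i,Y_i)$, where the matrix $M$ may depend on the sample and satisfies

$$
\mathbb P\big(\|M-I_p\|\le\sqrt{\log n/n}\,\big)\longrightarrow1. \tag{3}
$$

**Remark 2.3 (Unknown covariance).** The choice $M=I_p$ is the isotropic case. If instead we observe $x_0+\Sigma^{1/2}X_i$ with $\Sigma\succ0$ unknown, whitening by the sample covariance $\widehat\Sigma$ produces a translate of $MX_i$. Here $M=\widehat\Sigma^{-1/2}\Sigma^{1/2}=I_p+O_{\mathbb P}(n^{-1/2})$, and translations do not affect (1). Thus (3) covers every nondegenerate Gaussian design after whitening. In the observed coordinates, the estimate is $\operatorname{span}(\widehat\Sigma^{-1/2}B_T)$ and the target is $\operatorname{span}(\Sigma^{-1/2}B_*)$. The bound of Theorem 4.3 then changes only by a constant.

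## 3. Related Work

**MAVE and structural adaptation.** Xia (2007) proves convergence of a MAVE-type iteration from a consistent pilot estimator, with root-$n$ accuracy for $d\le3$. Dalalyan et al. (2008), building on Hristache et al. (2001), reach this accuracy up to logarithms for $d\le4$. These results allow more general designs than ours. They concern full-data updates initialized by smoothing in $\mathbb R^p$.

**Multi-index models.** Bietti et al. (2023) prove global convergence of a Grassmannian gradient flow for Gaussian multi-index models. This is the closest random-start result that we know. It concerns the population risk in continuous time. Other estimators with recovery guarantees include those of Yuan et al. (2023), Zhu et al. (2026), and Wu and Maggioni (2026). The first already attains the parametric rate for known designs. Our claim is that SMAVE nearly attains this rate, not that the rate is new.

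**Riemannian optimization.** Variance reduction improves the stationarity complexity of a fixed smooth objective on $\mathrm{St}$; see Yuan, Sun and Yuan (2026) and the references there. Such results do not cover objectives rebuilt from the iterate, and they do not identify the limit.

**Normalized gradients.** Normalizing a small mini-batch can reverse the expected direction of motion (Cutkosky and Mehta, 2020). Their remedy applies momentum before normalization, whereas (2) uses the opposite order. Symmetric noise is another known remedy (Armacki et al., 2023). We use an approximate symmetry, which we derive from the regression model.

## 4. Convergence Analysis

### 4.1 Fixed Neighborhoods

The simplified algorithm fixes the neighborhoods and iterates

$$
B_{t+1}=\mathrm{qf}\Big(B_t+\frac{2\alpha n}{m}\sum_{j\in J_t}r_ju_j^\top\Big).
$$

For $\varepsilon>0$, let $\kappa_\varepsilon$ be the largest condition number of the matrices $G^{(j)}_\varepsilon$. Put

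$$
S_j=(\mu^{(j)})^\top(G_\varepsilon^{(j)})^{-1}\mu^{(j)},\qquad S=\Big(n\sum_jS_j^2\Big)^{1/2},\qquad\Delta_\varepsilon=\max F_\varepsilon-\min F_\varepsilon .
$$

We exclude the trivial case $S=0$.

**Theorem 4.1 (Sharp ridge dependence).** *For arbitrary data, $S_j$ is at most the empirical variance of $Y$ over $N_j$, and $\Delta_\varepsilon\le S$. If $0<\alpha\le1/(2\kappa_\varepsilon S)$, the simplified algorithm satisfies*

$$
\frac1T\sum_{t<T}\mathbb E\|\operatorname{grad}F_\varepsilon(B_t)\|^2\le\frac{2\Delta_\varepsilon}{\alpha T}+2\alpha\kappa_\varepsilon^2S^3\frac{n-m}{m(n-1)}. \tag{4}
$$

*For $\alpha=\min\{1/2,\sqrt{m/T}\}/(\kappa_\varepsilon S)$, the right side is at most $4\kappa_\varepsilon S^2\big(1/T+1/\sqrt{mT}\big)$. Conversely, there is a data set such that, for each $\varepsilon\in(0,1)$, some starting point makes the left side at least $n^2(1-\varepsilon)/(4\varepsilon T)$.*

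When local covariances are singular, $\kappa_\varepsilon=O(\varepsilon^{-1})$ while $S$ stays bounded as $\varepsilon\to0$. The rate thus improves from order $\varepsilon^{-4}$ to $\varepsilon^{-1}$, and the admissible step size from order $\varepsilon^3$ to $\varepsilon$.

### 4.2 The Full Algorithm

Once neighborhoods move, stationarity can fail.

**Proposition 4.2 (Failure of stationarity).** *There is a data set with $p=2$, $d=1$, $k=2$ and $n=m=3$ having the following property. For every $\varepsilon>0$, $\tau\ge1$ and $\beta\in[0,1)$, there are $c>0$ and a nonempty open set of starting points from which (2) satisfies*

$$
\|\operatorname{grad}F_\varepsilon^{A_t}(B_t)\|\ge c\quad\text{for all }t,
$$

*whenever $0<\alpha_0\le c$ and $\gamma\ge0$.*

Under the sampling model, we can bound the estimation error itself.

**Theorem 4.3 (Global last-iterate rate).** *Suppose Assumptions 2.1–2.2 and (3) hold. Fix $m,\tau\ge1$, $\beta\in[0,1)$ and $\eta\in(0,1)$. There are $c,C,n_0>0$, depending only on these parameters, the model and the rule defining $M$, such that the following holds for $n\ge n_0$. Run (2) from an independent uniform $B_0\in\mathrm{St}$, with*

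$$
k=\lceil n^{4/(d+4)}\rceil,\qquad 0\le\varepsilon\le1/n,\qquad0\le\gamma\le\alpha_0\le c/\sqrt k .
$$

*For each $T$ with $C\le\sum_{t<T}\alpha_t\le n$, with probability at least $1-\eta$,*

$$
\big\|(I_p-B_*B_*^\top)B_T\big\|^2\le C\Big(\frac{\alpha_T}{\sqrt k}+\frac{\log n}{n}\Big). \tag{5}
$$

This value of $k$ is the default of SMAVE for large $n$. The choice $\varepsilon=0$ is legitimate, since all local covariances are almost surely invertible once $k>p$.

Taking $\gamma=\alpha_0=c/\sqrt k$ gives $\alpha_T\le1/T$ and $\sum_{t<T}\alpha_t=\log(1+\gamma T)+O(\alpha_0)$. The bound becomes

$$
C\Big(\frac1{\sqrt k\,T}+\frac{\log n}n\Big)\qquad\text{for } C'\sqrt k\le T\le e^{n-1}.
$$

In particular, $\lceil n/\sqrt k\rceil$ steps give squared error $O(\log n/n)$. Two frames at distance $x$ give sample distributions with Kullback–Leibler divergence $O(nx^2)$. By Le Cam's two-point bound, no estimator has squared error $o(1/n)$ uniformly in $B_*$.

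The proof rests on the following structure. At a frame $A$, a mini-batch gradient is close to

$$
\sum_{j\in J}\big(Db_j+\sigma k^{-1/2}\zeta_j\big)b_j^\top .
$$

Here the $b_j$ are population slopes, the $\zeta_j$ are standard Gaussian, and $-D$ is the Riemannian gradient of $-\log|\det(B_*^\top A)|$. The inner product of this matrix with $D$ is an increasing affine function of the log-likelihood ratio of the Gaussian shift. As a result, its expectation remains positive after normalization, even for $m=1$. Appendix C proves this drift uniformly over the frames the algorithm can visit.

## 5. Conclusion

SMAVE, including its rebuilds, momentum and normalization, converges from a random start to nearly parametric accuracy in Gaussian multi-index models. The proof uses Gaussianity of both the design and the noise. It treats $p$ as fixed, and its constants are not explicit, so it does not certify a particular numerical step size. Non-Gaussian designs, growing dimension and removal of the factor $\log n$ are not settled here.

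## Appendix A. Geometric and Probabilistic Background

**A determinant potential.** Determinants of overlap matrices have been used to analyze subspace tracking, for example by Zhang and Balzano (2016). On the open set $\{B\in\mathbb R^{p\times d}:\det(B_*^\top B)\ne0\}$, define

$$
V(B)=\tfrac12\log\det(B^\top B)-\log|\det(B_*^\top B)|,\qquad D(B)=B_*(B^\top B_*)^{-1}-B .
$$

The function $V$ is smooth and depends only on the span of $B$. Its sublevel sets in $\mathrm{St}$ are compact. For $B\in\mathrm{St}$, direct computation gives $\nabla V(B)=-D(B)$ and $B^\top D(B)=0$. In terms of the principal angles $\vartheta_i$ between the two spans, $V=-\sum\log\cos\vartheta_i$ and $\|D\|^2=\sum\tan^2\vartheta_i$. Hence

$$
\|(I_p-B_*B_*^\top)B\|^2\le2V(B)\le\|D(B)\|^2. \tag{6}
$$

**Normalization.** For $x\neq0$,

$$
\|\psi(x')-\psi(x)\|\le2\min\{1,\|x'-x\|/\|x\|\}. \tag{7}
$$

For nonnegative random variables, $\min\{1,x\}\le\sqrt x$ and Hölder's inequality give

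$$
\mathbb E\min\{1,U/U'\}\le(\mathbb EU^{3/2})^{1/3}(\mathbb EU'^{-3/4})^{2/3}. \tag{8}
$$

If $N$ is normal with mean $a$ and standard deviation $b>0$, then

$$
\mathbb E|N|^{-3/4}\le C(|a|+b)^{-3/4}. \tag{9}
$$

Indeed, its density is at most $C/b$ everywhere and at most $C/|a|$ on $[-|a|/2,|a|/2]$.

**Moments.** By the Marcinkiewicz–Zygmund inequality, for $q\ge2$ an average of $k$ independent centered variables has $L^q$ norm at most $C_qk^{-1/2}$ times their largest $L^q$ norm.

**Overlapping sums.** Let $\Xi_1,\dots,\Xi_N$ be functions of independent variables, each of which affects at most $r$ of the functions. Finner (1992) proved that $\mathbb E\prod\Xi_l\le\prod(\mathbb E\Xi_l^r)^{1/r}$ for nonnegative functions. If instead $|\Xi_l|\le1$, applying this to exponentials and using Hoeffding's lemma gives

$$
\mathbb P\Big(\Big|\frac1N\sum_l(\Xi_l-\mathbb E\Xi_l)\Big|>x\Big)\le2\exp\Big(-\frac{Nx^2}{2r}\Big). \tag{10}
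$$

See also Gavinsky et al. (2015).

## Appendix B. Proofs of Section 4: Arbitrary Data

### B.1 Proof of Theorem 4.1

*Step 1: Local bounds.* Drop the anchor index. The local objective is

$$
f(B)=\max_x\{2\mu^\top Bx-x^\top B^\top G_\varepsilon Bx\}, \tag{11}
$$

with maximizer $u$. For full-rank $B$, it depends only on the span. Replacing $Bx$ by an arbitrary $z\in\mathbb R^p$ raises the maximum to $S_j$. Since $Y-z^\top X$ has nonnegative local variance, $S_j$ is at most the local variance of $Y$. Also $0\le F_\varepsilon\le\sum S_j\le S$.

We have $u^\top B^\top G_\varepsilon Bu=f$ and $r^\top G_\varepsilon^{-1}r=S_j-f$. Therefore

$$
\|G_\varepsilon\|_{\rm op}\|u\|^2\le\kappa_\varepsilon S_j,\qquad\|2ru^\top\|^2\le4\kappa_\varepsilon f(S_j-f)\le\kappa_\varepsilon S_j^2 .
$$

*Step 2: Ascent.* For a tangent vector $E$, we have $(B+E)^\top(B+E)\succeq I_d$. Use the old maximizer $u$ in (11) at $B+E$, and sum over anchors:

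$$
F_\varepsilon(\mathrm{qf}(B+E))\ge F_\varepsilon(B)+\langle\operatorname{grad}F_\varepsilon(B),E\rangle-\kappa_\varepsilon S\|E\|^2 .
$$

*Step 3: Summation.* We now follow Ghadimi and Lan (2013) and Pautrel and Portier (2026). The mini-batch gradient is tangent and unbiased. By the formula for sampling without replacement, its variance is at most

$$
\frac{n(n-m)}{m(n-1)}\sum_j\|2r_ju_j^\top\|^2\le\kappa_\varepsilon S^2\frac{n-m}{m(n-1)} .
$$

For $\alpha\le1/(2\kappa_\varepsilon S)$, the expected increase in one step is thus at least

$$
\frac\alpha2\|\operatorname{grad}F_\varepsilon(B_t)\|^2-\alpha^2\kappa_\varepsilon^2S^3\frac{n-m}{m(n-1)} .
$$

Summing proves (4), and substitution gives the tuned bound.

*Step 4: Sharpness.* Take $p=2$, $d=1$ and $k=n$ even. Put half the observations at $(e_1,1)$ and half at $(-e_1,-1)$. For $B=(\sin\vartheta,\cos\vartheta)^\top$, we get $F_\varepsilon=n\sin^2\vartheta/(\sin^2\vartheta+\varepsilon)$. At $\sin^2\vartheta=\varepsilon$, the squared derivative is $n^2(1-\varepsilon)/(4\varepsilon)$. Start there and keep only the term $t=0$. ∎

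### B.2 Proof of Proposition 4.2

Take the point $X_0=(0,0)$ with response $0$, and the points $X_\pm=(\pm1,1)$ with response $2$. Write $B=(\cos\vartheta,\sin\vartheta)^\top$ and $B^\perp=(-\sin\vartheta,\cos\vartheta)^\top$. The neighborhood $\{X_0,X_\pm\}$ contributes $q(\pm\vartheta)$ to the objective, where

$$
q(\vartheta)=\frac{1+\sin2\vartheta}{1+\sin2\vartheta+4\varepsilon},\qquad q'(0)>0 .
$$

Suppose the angle of $A$ lies in $(-\pi/4,\pi/4)$. Both $X_\pm$ then select $X_0$. The point $X_0$ selects $X_-$ if the angle is positive and $X_+$ if it is negative. The respective objectives are $q(\vartheta)+2q(-\vartheta)$ and $2q(\vartheta)+q(-\vartheta)$, and a tie gives one of the two. On a small interval $[-\bar\vartheta,\bar\vartheta]$, the first has derivative at most $-q'(0)/2$ and the second has derivative at least $q'(0)/2$. It suffices to keep the iterates in this interval.

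Start with $|\vartheta_0|<\bar\vartheta/2$, and choose $l\ge1$ with $\beta^l<1-\beta$. Each step changes the angle by $O(\alpha_0)$. Suppose the first exit is $\vartheta_{t+1}>\bar\vartheta$. For small $\alpha_0$, the preceding $l+\tau$ angles are all positive. The last $l$ normalized gradients are therefore $-B_{t'}^\perp$, for $t-l<t'\le t$. Consequently

$$
\langle v_{t+1},B_t^\perp\rangle\le-1+\beta^l/(1-\beta)<0 .
$$

This forces $\vartheta_{t+1}<\vartheta_t$, a contradiction. The other endpoint is symmetric. ∎

## Appendix C. Proof of Theorem 4.3: The Full Algorithm

### C.1 Setup and Neighborhood Estimates

Choose $\bar V>0$ with $\mathbb P(V(B_0)\le\bar V)\ge1-\eta/4$. This is possible because $\det(B_*^\top B_0)\ne0$ almost surely. Constants $c,C$ may depend on $\bar V$ and the fixed parameters, and $n$ is always large. Put

$$
h=n^{-1/(d+4)},\qquad\ell=h^{1/3},\qquad\nu=\frac\sigma{\sqrt k},\qquad\rho=\sqrt{\frac{\log n}n},\qquad w(x)=x\min\{1,x/\nu\}.
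$$

Then $\nu\asymp h^2$, $k/n\asymp h^d$, and $\rho/\nu\asymp h^{d/2}\sqrt{\log n}\to0$.

Consider pairs $(A,L)$ with $A\in\mathrm{St}$, $V(A)\le\bar V+2$, and $L$ symmetric with $\|L-I_d\|\le1/2$. The matrix $L$ will absorb the preprocessing $M$. Fix a deterministic $n^{-10}$-net of these pairs, of size at most $n^C$, with $D(A)\ne0$ at each point. At a net point, write

$$
D=D(A),\qquad s=\|D\|\le C,\qquad\lambda=s/\nu,\qquad Z_i=A^\top X_i,\qquad W_i=(I_p-AA^\top)X_i .
$$

The variables $Z_i,W_i,\xi_i$ are independent. Since $B_*=(A+D)A^\top B_*$,

$$
Y_i=f(Z_i+D^\top W_i)+\xi_i,\qquad f(z)=\varphi(B_*^\top Az).
$$

Set $\bar f(z)=\mathbb Ef(z+D^\top W_1)$, $b=\nabla\bar f$ and $b_j=b(Z_j)$. Both $f$ and $\bar f$, and their first two derivatives, have polynomial growth uniformly in $A$.

Form the neighborhoods $N_j$ from the points $LZ_i$. Let $h_j$ be their radii, and let $H_j=A^\top G^{(j)}A$. We use three definitions.

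- An anchor is *regular* if $h_j\le\ell$ and its $(k+1)$-th neighbor is at distance greater than $h_j+n^{-9}$.
- A batch is *regular* if its anchors are regular and their neighborhoods are disjoint.
- A regular batch is *$K$-good* if all its anchors satisfy $\|Z_j\|\le K$ and $\|Db_j\|\ge s/K$.

All three properties depend only on $Z=(Z_i)_{i\le n}$.

**Lemma C.1 (Neighborhoods).** *For each $\eta'>0$ there is $K(\eta')$ such that, with probability tending to one, $\max_i\|X_i\|\le\log n$ and the following hold at every net point.*

1. *Each index belongs to at most $Ck$ neighborhoods.*
2. *Each regular anchor has $h_j\ge ch$ and $H_j\succeq ch_j^2I_d$.*
3. *The fraction of irregular batches is at most $C\rho/\nu$.*
4. *The fraction of batches that are not $K(\eta')$-good is at most $\eta'$.*

*The constants in 1–3 do not depend on $\eta'$.*

*Proof.* The bound on $\|X_i\|$ follows from Gaussian tails. Almost surely there are no ties at net points.

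*Part 1.* We use the cone argument of Stone (1977). Cover $\mathbb R^d$ by $C$ cones with apex $x$ and angular diameter less than $\pi/3$. In one cone, consider the sample points other than $x$ whose $(k+1)$-NN ball contains $x$. The farthest of them from $x$ is strictly closer to each of the others than to $x$. Hence there are at most $k+1$ of them. Every $x$ therefore lies in at most $Ck$ of the $(k+1)$-NN balls.

*Part 2.* For small $c$, each ball of radius $ch$ has probability at most $k/(4n)$. A binomial tail bound gives $\mathbb P(h_j<ch)\le e^{-ck}$.

Given $Z_j$ and $h_j$, the $k-2$ other interior neighbors are independent draws from the Gaussian law restricted to the ball. If $\|Z_j\|\le\log n$ and $h_j\le\ell$, the density varies by at most a factor of two there. The restricted covariance is thus at least $ch_j^2I_d$. Hoeffding's inequality for the rescaled first and second moments gives $H_j\succeq c'h_j^2I_d$, except with probability $Ce^{-ck}$. Take a union bound over anchors and net points.

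*Part 3.* There are three causes of irregularity.

First, cover the sample by $(C\log n/\ell)^d$ cells of diameter $\ell$. An anchor with $h_j>\ell$ lies in a cell with fewer than $k$ points. The fraction of such anchors is at most $Ch^{2d/3}\log^dn=o(\rho/\nu)$.

Second, an anchor with a small gap, together with its $k$-th and $(k+1)$-th neighbors, forms a triple in which two distances differ by at most $n^{-9}$. For a fixed triple this has probability at most $Cn^{-9}$, by polar integration of the joint Gaussian density of the two differences. By the cone bound, each such triple meets at most $C_1k$ others. Thus $N(C_1k+1)$ small-gap anchors yield $N$ disjoint triples. This has probability at most $(n^3\cdot Cn^{-9})^N$. For a large constant $N$, a union bound over the net leaves only $O(k)$ such anchors.

Third, we count intersections as in Miller et al. (1997). Fix a $k$-NN ball of radius $x$. Each larger ball meeting it contains a ball of radius $x$ inside the concentric ball of radius $3x$. By volume and the cone bound, there are at most $Ck$ such larger balls. Hence at most $Cnk$ pairs of neighborhoods intersect. As $m$ is fixed, these three counts prove Part 3.

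*Part 4.* Fix any $A$ with $V(A)\le\bar V+2$, and a unit vector $x$. The function $x^\top\nabla f$ is nonzero almost everywhere, because $B_*^\top A$ is invertible. The function $x^\top b$ is its Gaussian convolution along $\operatorname{range}(D^\top)$. On each translate of that subspace, the convolution is real analytic. It vanishes identically only if the original function does, since Gaussian convolution is injective on tempered distributions. By Fubini's theorem, $x^\top b\ne0$ almost everywhere. This also holds when $D=0$.

For each $z$, the value $x^\top b(z)$ is continuous in $(A,x)$. Compactness and dominated convergence give

$$
\sup_{A,x}\mathbb P(|x^\top b(Z_1)|\le a)\to0\quad\text{as }a\downarrow0 .
$$

For a top right singular vector $x$ of $D$, we have $\|Db\|\ge s|x^\top b|/\sqrt d$. So for large $K$, an anchor violates one of the two conditions for goodness with probability at most $\eta'/(4m)$. Hoeffding's inequality, a union bound and Part 3 finish the proof. ∎

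### C.2 Stale Neighborhoods and the Ridge Term

At a net point, $u_j,r_j$ will denote (1) for the data $(X_i,Y_i)$, with $B=A$ and $\varepsilon=0$. For a regular batch and $0<\delta\le\nu$, define

$$
g_J=\sum_{j\in J}r_ju_j^\top,\qquad\Gamma_j=(1+\|G^{(j)}\|)^{1/2},\qquad P_j=\Gamma_j\|u_j\|+\|r_j\|/h,
$$

$$
Q_J=\sum_{j\in J}P_j^2,\qquad\chi_J=\min\{1,\delta Q_J/\|g_J\|\}.
$$

Set $\chi_J=1$ if $g_J=0$.

**Lemma C.2 (Perturbation).** *Work on the event of Lemma C.1, and let $J$ be regular. Let $B=A+E$ with $\|E\|\le\delta$, and let $0\preceq R\preceq\delta hI_p$. Compute $u'_j,r'_j$ from (1) at $B$, with $G^{(j)}+R$ in place of $G^{(j)}_\varepsilon$. Then*

$$
\Big\|\psi\Big(\sum_{j\in J}r_j'u_j'^\top\Big)-\psi(g_J)\Big\|\le C\chi_J .
$$

*Proof.* Drop $j$ and put $H'=B^\top(G+R)B$. Since $\Gamma\delta\le Ch^2\log n=o(h)$, we have $\|G^{1/2}Bx\|\ge ch\|x\|$. Thus $H'\succeq ch^2I_d$. Using $A^\top r=0$,

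$$
H'(u'-u)=E^\top r-B^\top GEu-B^\top RBu,
$$

$$
r'-r=-GEu-RBu-(G+R)B(u'-u).
$$

Because $\|H'^{-1/2}B^\top G^{1/2}\|_{\rm op}\le1$, the first identity gives $\|H'^{1/2}(u'-u)\|\le C\delta P$. Hence $\|u'-u\|\le C\delta P/h$, and the second identity gives $\|r'-r\|\le C\Gamma\delta P$. It follows that

$$
\|r'u'^\top-ru^\top\|\le C\delta P^2(1+\Gamma\delta/h)\le C\delta P^2 .
$$

Sum over $J$ and apply (7). ∎

### C.3 Drift of One Normalized Mini-Batch

Fix a net point, and condition on a value of $Z$ satisfying Lemma C.1(2). Write $\mathbb E_Z$ for the conditional expectation. The symbol $\Lambda$ denotes a quantity of the form $C(1+\max_{j\in J}\|Z_j\|)^C$.

**Lemma C.3.** *Let $J$ be regular.*

*(a) We have $\|\mathbb E_Z\psi(g_J)\|\le\Lambda\min\{1,\lambda\}$. If $\lambda\le1$, then $\mathbb E_Z\chi_J\le\Lambda\sqrt{\delta/\nu}$.*

*(b) If $J$ is $K$-good and $n\ge n_0(K)$, then*

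$$
\mathbb E_Z\langle\psi(g_J),D\rangle\ge c_Kw(s),\qquad\mathbb E_Z\chi_J\le C_K\big(\sqrt\ell+\sqrt{\delta/\nu}\big).
$$

*Proof.* In this proof, $O(x)$ denotes a variable whose conditional $L^q$ norm is at most $\Lambda x$ for each fixed $q$. Such bounds multiply by Hölder's inequality.

*Step 1: Expansion.* A bar over a sample quantity denotes its average over $N_j$. Put $\tilde Z_i=Z_i-\overline Z$. The slope and the residual moment are linear functions of the response vector $a$:

$$
u(a)=H_j^{-1}\overline{\tilde Za},\qquad r(a)=\overline{Wa}-\overline W\,\overline a-\overline{W\tilde Z^\top}u(a).
$$

Here $\|\tilde Z_i\|\le Ch_j$ and $\|H_j^{-1}\tilde Z_i\|\le C/h_j$. Decompose

$$
Y_i=f(Z_i)+\xi_i+y_i,\qquad y_i=f(Z_i+D^\top W_i)-f(Z_i)=O(s).
$$

We treat the three terms using the moment inequality of Appendix A.

For $a=f(Z)$, Taylor's formula gives $u(a)=\nabla f(Z_j)+O(\ell)$. The regression residuals are deterministic and $O(h_j^2)$, so $r(a)=O(\nu\ell)$.

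For the noise, $u(\xi)=O(\nu/h_j)=O(\ell)$, and

$$
r(\xi)=\overline{W\xi}+O(\nu^2)=\nu\zeta_j+O(\nu^2),\qquad\zeta_j=\frac{\sum_{N_j}W_i\xi_i}{(\sum_{N_j}\xi_i^2)^{1/2}} .
$$

The $\zeta_j$, $j\in J$, are independent standard Gaussian vectors in $\operatorname{span}(A)^\perp$.

Finally, $\mathbb E_Zy_i=(\bar f-f)(Z_i)$, and Gaussian integration by parts gives $\mathbb E_Z[W_iy_i]=Db(Z_i)$. Separating means from fluctuations yields

$$
u(y)=b_j-\nabla f(Z_j)+O(\ell),\qquad r(y)=Db_j+O(\ell(s+\nu)).
$$

Adding the three contributions,

$$
u_j=b_j+O(\ell),\qquad r_j=\nu\zeta_j+Db_j+O(\ell(s+\nu)). \tag{12}
$$

For $\omega=(\omega_j)_{j\in J}$, put $\mathcal T\omega=\sum_j\omega_jb_j^\top$. Let $\theta=(Db_j/\nu)_{j\in J}$. Let $g_J^0$ be the batch gradient computed from the responses $f(Z_i)+\xi_i$. Since $b_j-\nabla f(Z_j)=O(s)$,

$$
g_J/\nu=\mathcal T(\zeta+\theta)+O(\ell(1+\lambda)),\qquad g_J^0/\nu=\mathcal T\zeta+O(\ell+s). \tag{13}
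$$

*Step 2: Change of measure.* We use a likelihood-ratio expansion of Le Cam type. With sums over $\bigcup_{j\in J}N_j$, set

$$
\mathsf S=\sigma^{-2}\sum_iy_i\xi_i,\qquad\Theta^2=\sigma^{-2}\sum_iy_i^2 .
$$

Then $\Theta=O(\lambda)$, and $\mathsf S\sim N(0,\Theta^2)$ given $W$. Shifting the Gaussian noise gives

$$
\mathbb E_Z\psi(g_J)=\mathbb E_Z\big[\psi(g_J^0)e^{\mathsf S-\Theta^2/2}\big].
$$

The matrix $g_J^0$ is odd in $W$, so $\mathbb E_Z\psi(g_J^0)=0$ exactly.

Given $W$, the variable $e^{\mathsf S-\Theta^2/2}-1-\mathsf S$ has $L^1$ norm at most $3\Theta^2$. For $\Theta\le1$, this follows from its second moment $e^{\Theta^2}-1-\Theta^2\le\Theta^4$. For $\Theta>1$, it follows from the triangle inequality. Thus

$$
\mathbb E_Z\psi(g_J)=\mathbb E_Z[\psi(g_J^0)\mathsf S]+O(\lambda^2). \tag{14}
$$

Together with $\|\psi\|\le1$, this proves the first claim of (a).

If $\lambda\le1$, then $y_i=(Db_j)^\top W_i+O(s\ell)$ for $i\in N_j$, with remainders independent of $\xi$. Consequently

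$$
\mathsf S=\langle\zeta,\theta\rangle+O(\lambda\ell). \tag{15}
$$

*Step 3: Small gradients.* Let $\lambda\le1$ and $U=\max_{j\in J}\|u_j\|$. By (12), $\Gamma_j=O(1)$ and $\nu\asymp h^2$, we have $Q_J/(U+\nu)=O(1)$.

Given $W$, the vectors $u_j,r_j$, $j\in J$, are independent and Gaussian. This uses disjointness of the neighborhoods, and independence of least-squares slopes and residuals. The covariance of $u_j$ is $\nu^2H_j^{-1}\succeq\nu^2I_d$. For a fixed unit vector $x\perp\operatorname{span}(A)$, the variance of $x^\top r_j$ is $\nu^2\varsigma_j^2$. Here $\varsigma_j$ is a function of $W$, and $k\varsigma_j^2$ is chi-squared with $k-d-1$ degrees of freedom.

Choose $j_*$ with $\|u_{j_*}\|=U$. Given $W$ and all the slopes, $x^\top g_Ju_{j_*}/U$ is normal with standard deviation at least $\nu U\min_j\varsigma_j$. Applying (9) to this variable, and then to one coordinate of a slope, gives

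$$
\mathbb E_Z\Big(\frac{\nu(U+\nu)}{\|g_J\|}\Big)^{3/4}\le C\,\mathbb E_Z\Big[\max_j\varsigma_j^{-3/4}(1+\nu/U)^{3/4}\Big]\le C .
$$

Inequality (8) now proves the second claim of (a).

*Step 4: Comparison on good batches.* If $J$ is $K$-good, then $\Lambda\le C_K$, $\|\mathcal T\|_{\rm op}\le C_K$ and $c_K\lambda\le\|\theta\|\le C_K\lambda$. The central identity is

$$
\langle\mathcal T\omega,D\rangle=\nu\langle\omega,\theta\rangle. \tag{16}
$$

It implies $\|\mathcal T\omega\|\ge c_K|\langle\omega,\theta/\|\theta\|\rangle|$. By (9),

$$
\mathbb E_Z\|\mathcal T\zeta\|^{-3/4}\le C_K,\qquad\mathbb E_Z\|\mathcal T(\zeta+\theta)\|^{-3/4}\le C_K(1+\lambda)^{-3/4}.
$$

Combining these bounds with (7), (8) and (13),

$$
\mathbb E_Z\|\psi(g_J)-\psi(\mathcal T(\zeta+\theta))\|\le C_K\sqrt\ell, \tag{17}
$$

$$
\mathbb E_Z\|\psi(g_J^0)-\psi(\mathcal T\zeta)\|^2\le C_K\sqrt\ell\qquad\text{if }\lambda\le1. \tag{18}
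$$

The same argument shows that $\|g_J\|\ge\frac\nu2\|\mathcal T(\zeta+\theta)\|$, except with probability $C_K\sqrt\ell$. Moreover, $Q_J=O(1+(s+\nu)^2/h^2)=O(1+\lambda)$. One more use of (8) proves the bound on $\chi_J$ in (b).

*Step 5: Positivity.* Suppose $\lambda\le\ell^{1/4}$. By (14)–(16), (18) and Cauchy–Schwarz,

$$
\mathbb E_Z\langle\psi(g_J),D\rangle\ge\nu\,\mathbb E_Z\frac{\langle\zeta,\theta\rangle^2}{\|\mathcal T\zeta\|}-C_Ks\lambda\ell^{1/4}.
$$

The first term is at least $c_K\nu\|\theta\|^2\ge c'_Ks\lambda$, which dominates the second.

Suppose $\lambda>\ell^{1/4}$, and put $\omega=\zeta+\theta$. The density of $\omega$ is an even function times $e^{\langle\omega,\theta\rangle}$. Pairing $\omega$ with $-\omega$ and using (16),

$$
\mathbb E_Z\langle\psi(\mathcal T\omega),D\rangle=\nu\,\mathbb E_Z\frac{\langle\omega,\theta\rangle\tanh\langle\omega,\theta\rangle}{\|\mathcal T\omega\|}.
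$$

The integrand is nonnegative. The event $\{\langle\zeta,\theta\rangle\ge\|\theta\|,\ \|\zeta\|\le2\}$ has a fixed positive probability. On it, $\langle\omega,\theta\rangle\ge\|\theta\|(1+\|\theta\|)$ and $\|\omega\|\le2(1+\|\theta\|)$. The expression is therefore at least $c_K\nu\|\theta\|\tanh\|\theta\|\ge c'_Kw(s)$. The error from (17) is at most $C_Ks\sqrt\ell\le C_K\ell^{1/4}w(s)$. This proves (b). ∎

### C.4 Uniform Drift

Let $\bar\psi(A',B)$ be the normalized gradient in (2), averaged over all $m$-element batches. It is computed at $B$, with the neighborhoods of $A'$, from the data $(MX_i,Y_i)$ and with ridge $\varepsilon$.

**Proposition C.4.** *With probability tending to one,*

$$
\langle\bar\psi(A',B),D(B)\rangle\ge c\,w(\|D(B)\|)-C\big(\|B-A'\|+\rho^2/\nu\big) \tag{19}
$$

*simultaneously for all $\|M-I_p\|\le\rho$, all $\varepsilon\in[0,1/n]$, and all $A',B\in\mathrm{St}$ with $V(B)\le\bar V+1$ and $\|B-A'\|\le c\nu$.*

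*Proof. Step 1: Averaging at a net point.* Let $\psi_J=\psi(g_J)$ for regular batches, and set $\psi_J=0$ and $\chi_J=0$ for the others. Write $\operatorname{av}$ for the average over batches. With probability tending to one, at all net points,

$$
\operatorname{av}\Lambda^2\le\frac Cn\sum_j(1+\|X_j\|)^C\le C' .
$$

Apply Lemma C.1(4) both with $1/2$ and with a small $\eta'$, to be fixed below. Half the batches contribute at least $c_{K(1/2)}w(s)$ each. The other $K(\eta')$-good batches contribute nonnegative amounts. Lemma C.3(a) and Cauchy–Schwarz control the rest. Therefore $\Psi=\operatorname{av}\mathbb E_Z\psi_J$ satisfies

$$
\langle\Psi,D\rangle\ge(c-C\sqrt{\eta'})w(s),\qquad\|\Psi\|\le C\min\{1,\lambda\}, \tag{20}
$$

with $c,C$ independent of $\eta'$. Using part (a) for $\lambda\le1$ and part (b) for $\lambda>1$, we also get

$$
\operatorname{av}\mathbb E_Z\chi_J\le2\eta'\min\{1,\lambda\}+C_{\eta'}\sqrt{\delta/\nu}. \tag{21}
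$$

*Step 2: Concentration.* Given $Z$, the pairs $(W_i,\xi_i)$ are independent. By Lemma C.1(1), each affects a fraction at most $Ck/n$ of the batches. Apply (10) to $\chi_J$ and to each entry of $\psi_J$, with $x$ a large multiple of $\rho/\nu\asymp\sqrt{k\log n/n}$. With probability tending to one,

$$
\|\operatorname{av}\psi_J-\Psi\|+|\operatorname{av}(\chi_J-\mathbb E_Z\chi_J)|\le C\rho/\nu \tag{22}
$$

at every net point and every $\delta$ in the grid $\{2^{-l}\nu:l\ge0\}\cap[1/n,\nu]$.

*Step 3: Leaving the net.* Take the polar decomposition $M^\top A'=A_1L_1$. Then $\|A_1-A'\|+\|L_1-I_d\|\le C\rho$ and $V(A_1)\le\bar V+2$. Choose a net point $(A,L)$ within $n^{-10}$ of $(A_1,L_1)$. The pairwise distances in the two graphs differ by at most $Cn^{-10}\log n$. Regular anchors thus have the same neighborhoods in both.

Put $\tilde B=M^\top BL_1^{-1}$ and $R=\varepsilon(M^\top M)^{-1}$. Let $\delta$ be the smallest grid value that is at least $2\|B-A'\|+2/(nh)$. Then $\|\tilde B-A\|\le\delta$ and $R\preceq\delta hI_p$.

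The transformed data have local moments $MG^{(j)}M^\top$ and $M\mu^{(j)}$. Substitution in (1) shows that the algorithm's gradient on a regular batch is

$$
M\Big(\sum_{j\in J}r_j'u_j'^\top\Big)L_1^{-1},
$$

where $r_j',u_j'$ are computed from $(\tilde B,R)$ as in Lemma C.2. Its normalization is within $C(\chi_J+\rho)$ of $\psi_J$.

Set $\mathsf e=\sqrt{\delta/\nu}+\rho/\nu$. By Lemma C.1(3), (21) and (22),

$$
\|\bar\psi-\Psi\|\le C\eta'\min\{1,\lambda\}+C_{\eta'}\mathsf e .
$$

Now fix $\eta'$ small enough. Together with (20), this gives

$$
\langle\bar\psi,D\rangle\ge cw(s)-Cs\mathsf e,\qquad\|\bar\psi\|\le C(\min\{1,\lambda\}+\mathsf e).
$$

*Step 4: Conclusion.* The map $D(\cdot)$ is Lipschitz on the compact sublevel set. Thus $\|D(B)-D\|\le C(\delta+\rho)\le C\nu\mathsf e$, and

$$
\langle\bar\psi,D(B)\rangle\ge cw(s)-Cs\mathsf e-C\nu\mathsf e^2 .
$$

We can make $\mathsf e$ small by reducing the constant in the hypothesis $\|B-A'\|\le c\nu$. For $s\ge\nu$, the middle term is then absorbed by the first. For $s<\nu$, Young's inequality bounds it by $\frac c2s^2/\nu+C\nu\mathsf e^2$.

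Since $w$ is increasing, $w(2x)\le4w(x)$ and $w(x)\le x^2/\nu$, we have $w(\|D(B)\|)\le4w(s)+C\nu\mathsf e^2$. Finally, $\nu\mathsf e^2\le C(\|B-A'\|+\rho^2/\nu)$, because $1/(nh)\le C\rho^2/\nu$. This proves (19). ∎

### C.5 Momentum and the Last Iterate

Fix a sample for which (19) holds and $\|M-I_p\|\le\rho$. Fix $B_0$ with $V(B_0)\le\bar V$. Expectations now refer to the mini-batches, and $\mathbb E_t$ conditions on those drawn before step $t$. Define

$$
t_*=\inf\{t:V(B_t)>\bar V+1\},\qquad a_t=\alpha_t/\nu,\qquad z_t=a_t+\rho^2/\nu^2 .
$$

Both $a_t$ and $z_t$ are as small as required when the step-size constant is small and $n$ is large.

We have $\|v_t\|\le1/(1-\beta)$, and $\mathrm{qf}$ is smooth near $\mathrm{St}$. Together with $\gamma\le\alpha_0\le1$, this gives

$$
\|B_{t+1}-B_t\|+\|B_t-A_t\|\le C\alpha_t,\qquad0\le\alpha_t-\alpha_{t+1}\le\alpha_t^2 .
$$

*Step 1: An exponential potential.* In the spirit of Hajek (1982), set $x=\sqrt V/\nu$ and $\Phi=\cosh x-1$. This is a smooth function of $V$, and $V\le2\nu^2\Phi$.

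Fix a compact ambient neighborhood of $\{B\in\mathrm{St}:V(B)\le\bar V+1\}$ inside the domain of $V$. On it, $\|\nabla V\|^2\le CV$, because $V$ is smooth and nonnegative. The chain rule gives

$$
\nabla\Phi=\frac{\sinh x}{2\nu^2x}\nabla V,\qquad\|\nabla\Phi\|\le\frac{C\sinh x}\nu,\qquad\|\nabla^2\Phi\|\le\frac{C(1+\Phi)}{\nu^2}. \tag{23}
$$

In particular, $1+\Phi$ changes by a bounded factor along segments of length $O(\nu)$.

Write $\Phi_t=\Phi(B_t)$, and let $\psi_t$ be the normalized gradient in (2). By (6), $w(\|D\|)\ge\nu x\min\{1,x\}$. Also $\Phi=\sinh x\tanh(x/2)\le\sinh x\min\{1,x\}$. For $t<t_*$, Proposition C.4 therefore yields

$$
\alpha_t\mathbb E_t\langle\nabla\Phi_t,\psi_t\rangle\le-ca_t\Phi_t+Ca_tz_t(1+\Phi_t). \tag{24}
$$

*Step 2: Momentum.* Add the usual heavy-ball correction:

$$
\mathcal L_t=\Phi_t+\frac{\beta\alpha_t}{1-\beta}\langle\nabla\Phi_t,v_t\rangle+C_1a_t^2 .
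$$

By (23), the middle term has absolute value at most $Ca_t(\Phi_t+\sqrt{2\Phi_t})$. For a suitable $C_1$,

$$
\Phi_t/2\le\mathcal L_t\le2\Phi_t+2C_1a_t^2\qquad(t\le t_*). \tag{25}
$$

Since $\Phi$ depends only on the span, $\Phi_{t+1}=\Phi(B_t+\alpha_tv_{t+1})$, whether or not $v_{t+1}$ is tangent. For $t<t_*$, Taylor's formula and (23) give

$$
\begin{aligned}
\mathcal L_{t+1}&\le\Phi_t+\frac{\alpha_t}{1-\beta}\langle\nabla\Phi_t,v_{t+1}\rangle+Ca_t^2(1+\Phi_t)\\
&\le\mathcal L_t+\frac{\alpha_t}{1-\beta}\langle\nabla\Phi_t,\psi_t\rangle+Ca_t^2(1+\Phi_t).
\end{aligned}
$$

Insert (24), absorb the terms $a_tz_t\Phi_t$, and use (25):

$$
\mathbb E_t\mathcal L_{t+1}\le(1-ca_t)\mathcal L_t+Ca_tz_t\qquad(t<t_*). \tag{26}
$$

*Step 3: No exit.* We have $\mathcal L_0\le C\exp(\sqrt{\bar V}/\nu)$, whereas $\mathcal L_{t_*}\ge c\exp(\sqrt{\bar V+1}/\nu)$ if $t_*<\infty$. Since $\sum_{t<T}\alpha_t\le n$, summing (26) up to the stopping time gives $\mathbb E\mathcal L_{T\wedge t_*}\le\mathcal L_0+Cn/\nu$. As $1/\nu$ grows like a power of $n$, it follows that $\mathbb P(t_*\le T)\to0$, uniformly over the permitted parameters.

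*Step 4: The rate.* We have $z_{t+1}\ge(1-\nu a_t)z_t$ and $\nu\to0$. Induction in (26), using $\mathcal L_{t_*}\ge0$, gives

$$
\mathbb E[\mathcal L_T\mathbf 1_{T<t_*}]\le\mathcal L_0\exp\Big(-\frac c\nu\sum_{t<T}\alpha_t\Big)+Cz_T .
$$

Once $c\sum_{t<T}\alpha_t\ge\sqrt{\bar V}+1$, the first term is at most $Ce^{-1/\nu}\le z_T$. By (6) and (25),

$$
\mathbb E\Big[\|(I_p-B_*B_*^\top)B_T\|^2\,\mathbf 1_{T<t_*}\Big]\le C\nu^2z_T=C(\nu\alpha_T+\rho^2).
$$

By Markov's inequality, (5) fails on $\{T<t_*\}$ with probability at most $\eta/4$ if its constant is large enough. The initialization contributes at most $\eta/4$. The exceptional samples and the exit event contribute $o(1)$. This proves Theorem 4.3. ∎
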